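# Toward the Optimal Dimension of Quadratic Embeddings of Submodular Functions via Reed–Muller Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy submodular maximization can be accelerated when marginal gains are quadratic forms $u_i^\top h(S)u_i$ of small dimension $d$. We ask how small $d$ can be if an objective on $n$ elements may first be replaced by any monotone submodular function within a factor $\alpha$ of it. Let $r=d(d+1)/2$ in general, and let $r=d$ when the matrices $h(S)$ are positive semidefinite (PSD). First, we show that $\alpha=\Omega(\sqrt{n/r})$ is necessary. Second, we match this bound up to logarithmic factors when $r=n^\theta$, $0<\theta\le 1/3$, and singleton values have polynomial range. Third, we prove that $1/3$ is the exact threshold: for every $\theta\in(1/3,1)$, Reed–Muller matroids force a polynomially larger loss. In particular, PSD embeddings of dimension $\sqrt n$ lose a factor $n^{2-\sqrt3-o(1)}$.

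## 1 Introduction

Monotone submodular functions model diminishing returns in summarization, sensor placement and many other selection tasks. Under a cardinality constraint $k$, the greedy algorithm achieves a $1-1/e$ approximation [NWF78], and most of its time goes into comparing marginal gains.

Liu, Qin, Song, Wang and Zhao [LQS+23] accelerate these comparisons by writing each marginal gain as a $d$-dimensional quadratic form,
$$f(S\cup\{i\})-f(S)=u_i^\top h(S)u_i .$$
They state a running time of $O(\epsilon^{-2}(nd+kn+kd^2)\log(k/\delta))$ for accuracy $\epsilon$ and failure probability $\delta$. The reach of their method therefore depends on $d$. They argue by counting parameters that $d\approx\sqrt n$ suffices for every submodular function, and they remark that $h(S)$ can be taken PSD when $f$ is monotone.

An approximation algorithm does not need an exact representation. If $f/\alpha\le g\le f$ on all sets, then optimizing $g$ in place of $f$ costs at most a factor $\alpha$, under any constraint. We call $\alpha$ the *distortion*. This paper studies how much dimension a given distortion can save.

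**Our Results.** The *width* of an embedding is $r=d(d+1)/2$, or $r=d$ if every $h(S)$ is PSD. An embedding is *loose* if it reproduces marginal gains within a factor $4$. Define
$$a(\theta)=\begin{cases}(1-\theta)/2, & 0<\theta\le 1/3,\\ (\sqrt{1+\theta}-\sqrt\theta)^2, & 1/3\le\theta\le(\sqrt5-1)/2,\\ \theta(1-\theta), & (\sqrt5-1)/2\le\theta<1.\end{cases}$$

**Theorem 1.1** (Main result, informal version of Theorem 7.6). *Fix $\theta\in(0,1)$. There is a matroid rank function $f$ on $n$ elements such that every monotone submodular approximation of $f$ with an embedding of width $n^\theta$, even a loose one, has distortion at least $n^{a(\theta)-o(1)}$.*

**Theorem 1.2** (Tightness, informal version of Theorems 8.1–8.3). *Fix $\theta\in(0,1)$ and let $r=n^\theta$. Let $f$ be monotone submodular, with nonzero singleton values within a factor $\mathrm{poly}(n)$ of each other. The following distortions are achievable at width $r$.*

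1. *If $\theta\le1/3$, distortion $\widetilde O(\sqrt{n/r})$, by exact embeddings of either kind.*
2. *If $f$ is a coverage function, distortion $\widetilde O(\sqrt{n/r})$, by an exact PSD embedding.*
3. *In all cases, distortion $\widetilde O(n/r)$, by a loose PSD embedding.*

We have $a(\theta)>(1-\theta)/2$ for $\theta>1/3$. So for this class of functions, the worst-case distortion is $\widetilde\Theta(\sqrt{n/r})$ **if and only if** $\theta\le1/3$. The transition occurs at $d=n^{1/6}$ for general matrices and at $d=n^{1/3}$ for PSD matrices. For loose PSD embeddings, the optimal exponent of $n/d$ starts at $1/2$ and tends to $1$ as $\theta\to1$.

The two remarks of [LQS+23] hold separately (Section 3.2), but they are far from holding together. A PSD embedding with $d=\sqrt n$ can require distortion $n^{2-\sqrt3-o(1)}$, where $2-\sqrt3\approx0.268$. Constant distortion requires $d=\Omega(\sqrt n)$ in general and $d=\Omega(n)$ in the PSD case, where the term $kd^2$ becomes $kn^2$.

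**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 outlines the proofs. Section 5 proves the square-root bound. Section 6 lists the known results that we use. Section 7 proves the main lower bound. Section 8 states the upper bounds, which are proved in the appendix. Section 9 concludes.

## 2 Related Work

**Approximating submodular functions.** Goemans, Harvey, Iwata and Mirrokni [GHIM09] approximate every monotone submodular function within $O(\sqrt n\log n)$ by the square root of a linear function. Devanur et al. [DDS+13] study how well one class of submodular functions approximates another, and our notion of distortion is theirs. The matroids of Balcan and Harvey [BH11] give an $\widetilde\Omega(n^{1/3})$ lower bound for approximations with polynomial-size descriptions [BDF+12]. That bound does not apply here, because $h$ may be an arbitrary table of exponential size.

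**Sparsification.** Sums of submodular functions can be approximated by reweighting few summands; see [BCC+26] for recent bounds. For coverage functions, a universe of $\widetilde O(n)$ points gives constant distortion [KK23]. Theorem 8.2 also samples the universe, but it concerns sizes polynomially smaller than $n$.

**Matrix factorization.** A PSD embedding is a PSD factorization [FGP+15] of the partial matrix of marginal gains, with rank-one factors on one side. Rank lower bounds for that matrix do not suffice for us, since the marginal gains of an approximation $g$ need not resemble those of $f$. Our proof uses the pairwise independence of random affine subspaces, familiar from local decoding [Yek12]. Its second-moment step is in the spirit of Forster's spectral bound [For02].

## 3 Preliminary

### 3.1 Notations

The ground set is $[n]$ with $n\ge2$, and all set functions vanish on $\emptyset$. Write $f(T|S)=f(S\cup T)-f(S)$ and $\Delta_f(i|S)=f(\{i\}|S)$. The function $f$ is monotone submodular if every $\Delta_f(i|S)$ is nonnegative and nonincreasing in $S$. Such functions satisfy
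$$f(T)\le f(S)+\sum_{i\in T}\Delta_f(i|S),\qquad \sum_{i\in S}\Delta_f(i|S-i)\le f(S).\tag{1}$$

The *spread* of $f$ is the ratio of its largest singleton value to its smallest nonzero one. A *coverage function* has the form $f(S)=\mu(\bigcup_{i\in S}C_i)$ for a nonnegative measure $\mu$ on a finite universe. We write $\mathbf 1_A$ for the indicator vector of $A$. The notation $\widetilde O$ hides powers of $\log n$.

### 3.2 Representation of Marginal Gains

**Definition 3.1** (Quadratic embedding). Vectors $u_1,\dots,u_n\in\mathbb R^d$ and symmetric matrices $h(S)\in\mathbb R^{d\times d}$ form a *loose embedding* of $g$ if
$$\Delta_g(i|S)\le u_i^\top h(S)u_i\le4\Delta_g(i|S)\qquad\text{for all }S\text{ and }i\notin S.$$
The embedding is *exact* if the first inequality is always an equality, which is the definition in [LQS+23]. It is *PSD* if every $h(S)\succeq0$. It has *width at most $r$* if $d(d+1)/2\le r$, or if it is PSD and $d\le r$.

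If $d(d+1)/2\ge n$, we can choose the matrices $u_iu_i^\top$ linearly independent, so every function has an exact embedding. Every monotone function has an exact PSD embedding with $d=n$ and diagonal $h(S)$. By taking direct sums, a nonnegative combination of functions embeds in the sum of their dimensions.

### 3.3 Goal

**Definition 3.2** (Surrogate). An *$\alpha$-surrogate* of $f$ is a monotone submodular function $g$ with $f/\alpha\le g\le f$. It is an *$(\alpha,r)$-surrogate* if it also has a loose embedding of width at most $r$.

We seek the smallest $\alpha$ that can be guaranteed for given $n$ and $r$. Surrogates restrict to subsets of the ground set, so a hard matroid on fewer than $n$ elements can be padded with parallel copies.

## 4 Technique Overview

**Cheap sets with global effect.** Suppose $f$ has many large subsets of small value. After selecting most of such a subset, its remaining elements have small marginal gains under any surrogate. In small width, the gains of these elements control those of many other elements. We use this to find a cheap set after which a large independent set adds little value, and then apply (1).

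**Using submodularity to iterate.** In the main construction, the cheap subsets are affine subspaces of $\mathbb F_q^t$. A second-moment bound compares the average gain on a random subspace with the global average. Its error is proportional to the *largest* gain, so one application is too weak. However, gains never increase as the selected set grows. We discard a few outliers and add another subspace, which halves the bound on the largest remaining gain, up to a small additive term. Logarithmically many rounds suffice.

**The PSD case.** Here an inequality between sums of the matrices $u_iu_i^\top$ already gives an inequality between total gains. Spectral approximation needs roughly $d$ samples rather than $d^2$, which explains the definition of width.

## 5 Benchmark: Partition Matroids

**Theorem 5.1** (Square-root lower bound). *Let $B_1,\dots,B_m$ be disjoint sets of size $s$, and let $f(S)$ count the sets that $S$ meets. Every $(\alpha,r)$-surrogate of $f$ satisfies*
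$$\frac1\alpha\le\frac{4(r+1)}m+\frac{36}s .$$
*For $1\le r\le n$, the choice $m=\lfloor\sqrt{nr}\rfloor$, $s=\lfloor\sqrt{n/r}\rfloor$ gives $\alpha=\Omega(\sqrt{n/r})$.*

*Proof.* Let $g$ be the surrogate. By (1), each $B_x$ contains an element $e_x$ with $\Delta_g(e_x|B_x-e_x)\le1/s$. Write $u_x$ for its vector. We claim that there are weights $\lambda_x\ge0$, of total at most $9m$ and with support $I$ of size at most $4(r+1)$, such that
$$\sum_{x=1}^m u_x^\top h(S)u_x\le\sum_{x\in I}\lambda_xu_x^\top h(S)u_x\qquad\text{for all }S.\tag{2}$$
If $d(d+1)/2\le r$, Carathéodory's theorem applied to the mean of the matrices $u_xu_x^\top$ gives (2) with equality. In the PSD case, apply Theorem 6.1 to the vectors $(u_x,1)\in\mathbb R^{d+1}$. The leading block gives (2), and the last diagonal entry bounds the total weight.

Set $S=\bigcup_{x\in I}(B_x-e_x)$. Then
$$\frac m\alpha\le g(S)+\sum_{x=1}^m\Delta_g(e_x|S)\le|I|+4\sum_{x\in I}\lambda_x\Delta_g(e_x|S)\le4(r+1)+\frac{36m}s,$$
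where the first step applies (1) to $\{e_1,\dots,e_m\}$, the second uses $g\le f$ and (2), and the third uses submodularity and the choice of $e_x$. ∎

This instance is both a matroid rank function and a coverage function, and its spread is $1$.

## 6 Tools from Previous Works

**Theorem 6.1** ([BSS12]). *For $w_1,\dots,w_m\in\mathbb R^d$, there are weights $\lambda_x\ge0$, at most $4d$ of them nonzero, with $\sum_xw_xw_x^\top\preceq\sum_x\lambda_xw_xw_x^\top\preceq9\sum_xw_xw_x^\top$.*

**Theorem 6.2** (Golden–Thompson, see [Bha97]). *Real symmetric matrices satisfy $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.*

**Theorem 6.3** (Restricted isometry, see [BDDW08]). *For $1\le r\le n$, there are vectors $u_1,\dots,u_n$ of dimension $O(r\log n)$ such that $\frac23\|z\|^2\le\|\sum_iz_iu_i\|^2\le\frac43\|z\|^2$ whenever $z$ has at most $r+1$ nonzero entries.*

**Theorem 6.4** (Convolution, see [Lov83]). *If $f$ is monotone submodular, so is $S\mapsto\min_{U\subseteq S}\{f(U)+|S\setminus U|\}$.*

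## 7 Reed–Muller Matroids and Main Lower Bound

Section 7.1 defines the instance. Section 7.2 finds small gains inside affine subspaces, and Section 7.3 propagates them to half of the space. Section 7.4 derives the lower bound.

### 7.1 The Hard Instance

Fix a prime $q$ and integers $1\le j<t$, $1\le D\le q$ and $c\ge2$. Put
$$P=\mathbb F_q^t,\qquad N=q^t,\qquad p=q^j/N,\qquad m=D^t,\qquad b=(tD)^j.$$
A *plane* will mean a $j$-dimensional affine subspace of $P$.

**Definition 7.1** (Reed–Muller matroid with parallel copies). The ground set is $P\times[c]$. Consider the polynomials over $\mathbb F_q$ in $t$ variables with degree less than $D$ in each variable. Represent every element of the fiber $F_x=\{x\}\times[c]$ by the linear functional that evaluates such a polynomial at $x$. Let $f(S)$ be the rank of the functionals representing $S$.

**Lemma 7.2** (Basic properties).

1. *Every plane $A$ satisfies $f(A\times[c])\le b$.*
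2. *Elements lying over distinct points of a translate of $\{0,\dots,D-1\}^t$ are independent.*
3. *For a uniformly random plane $A$, the vector $\xi=\mathbf 1_P-\mathbf 1_A/p$ satisfies $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I/p$.*

*Proof.* On a plane, our polynomials restrict to $j$-variate polynomials of degree less than $tD$, which gives Part 1. Part 2 is interpolation on a product set.

A point lies in $A$ with probability $p$. By symmetry, two distinct points lie in $A$ with probability $p_2=p(q^j-1)/(N-1)\le p^2$. The covariance matrix of $\mathbf 1_A$ is therefore $(p-p_2)I-(p^2-p_2)\mathbf 1_P\mathbf 1_P^\top\preceq pI$. ∎

### 7.2 Small Gains Inside a Plane

Fix an $(\alpha,r)$-surrogate $g$ of $f$. Given representatives $e_x\in F_x$ and a set $Y\subseteq P$, define
$$S_Y=\bigcup_{x\in Y}(F_x-e_x),\qquad\delta_x(Y)=\Delta_g(e_x|S_Y),\qquad\eta=\frac b{(c-1)q^j}.$$
Each $\delta_x(Y)$ lies in $[0,1]$ and is nonincreasing in $Y$. Write $u_x$ for the vector of $e_x$. Since no representative belongs to $S_Y$, we have
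$$\delta_x(Y)\le u_x^\top h(S_Y)u_x\le4\delta_x(Y)\qquad\text{for all }x\in P,\ Y\subseteq P.\tag{3}$$

**Lemma 7.3** (Choice of representatives). *The representatives can be chosen so that, for a uniformly random plane $A$,*
$$\mathbb E_A\Big[\frac1p\sum_{x\in A}\delta_x(A)\Big]\le N\eta .$$

*Proof.* Order each fiber uniformly and independently, and let $e_x$ be its last element. For a fixed set $S$ disjoint from $F_x$, add the elements of $F_x$ to $S$ in this order. By submodularity and exchangeability, the expected successive gains are nonincreasing. Hence
$$\mathbb E\,g(F_x-e_x|S)\ge(c-1)\,\mathbb E\,\Delta_g(e_x|S\cup(F_x-e_x)).$$
Fix a plane $A$ and order its points. For $x\in A$, apply this inequality with $S=S_{\{y\in A:\,y<x\}}$, which is independent of the ordering of $F_x$. Summing over $x$ and using submodularity gives
$$(c-1)\,\mathbb E\sum_{x\in A}\delta_x(A)\le\mathbb E\,g(S_A)\le b.$$
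Now average over $A$, and fix representatives that do at least as well as the mean. ∎

### 7.3 Propagation of Small Gains

Fix these representatives, and let $J=\lceil10\ln N\rceil$.

**Lemma 7.4** (Propagation). *Suppose $r\le q^j/(256J^2)$. There are a union $Y$ of at most $J$ planes and a set $Z\subseteq P$ with $|Z|\ge N/2$ such that*
$$\sum_{x\in Z}\delta_x(Y)\le16J(N\eta+1).$$

*Proof when $d(d+1)/2\le r$.* We maintain a triple $(Y,Z,\beta)$ with $\delta_x(Y)\le\beta$ for all $x\in Z$, starting from $(\emptyset,P,1)$.

Given the current triple, let $V\subseteq\mathbb R^P$ consist of the vectors $(\mathbf 1_Z(x)\,u_x^\top Mu_x)_{x\in P}$ with $M$ symmetric. Then $\dim V\le r$. Let $\Pi$ be the orthogonal projection onto $V$.

Draw a random plane $A$, and let $v\in V$ correspond to $M=h(S_{Y\cup A})$. By (3),
$$\delta_x(Y\cup A)\le v_x\le4\min\{\beta,\delta_x(A)\}\qquad\text{for }x\in Z.$$
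Therefore
$$\sum_{x\in Z}\delta_x(Y\cup A)\le\langle v,\mathbf 1_P\rangle=\frac{\langle v,\mathbf 1_A\rangle}p+\langle v,\Pi\xi\rangle\le\frac4p\sum_{x\in A}\delta_x(A)+4\beta\sqrt N\,\|\Pi\xi\|,$$
where the second step uses $v\in V$ and the third uses Cauchy–Schwarz.

Although $v$ depends on $A$, the projection $\Pi$ does not. Lemma 7.2 thus gives
$$\mathbb E\|\Pi\xi\|\le\sqrt{r/p}\le\sqrt N/(16J).$$
Together with Lemma 7.3, this shows that some plane $A$ satisfies
$$\sum_{x\in Z}\delta_x(Y\cup A)\le N\Big(4\eta+\frac\beta{4J}\Big).$$
Put $\beta'=8J\eta+\beta/2$. By Markov's inequality, at most $N/(2J)$ points of $Z$ have $\delta_x(Y\cup A)>\beta'$. Delete these points from $Z$, and replace $(Y,\beta)$ by $(Y\cup A,\beta')$.

After $J$ rounds, $|Z|\ge N/2$ and $\beta\le16J\eta+2^{-J}\le16J\eta+1/N$. ∎

For the PSD case, we first remove vectors of large leverage, an idea from [CLM+15]. We then use the trace-exponential method of Ahlswede and Winter [AW02].

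*Proof when the embedding is PSD and $d\le r$.* Let $\Sigma=\sum_{x\in P}u_xu_x^\top$. Working in the range of $\Sigma$, replace $u_x$ by $\Sigma^{-1/2}u_x$ and $h(S)$ by $\Sigma^{1/2}h(S)\Sigma^{1/2}$. This preserves (3) and positive semidefiniteness. Now $\sum_xu_xu_x^\top=I$, so $\operatorname{tr}h(S_Y)\le4N$ for all $Y$.

*Removing large leverage.* Let $G_Z=I/N+\sum_{x\in Z}u_xu_x^\top$, and choose $Z\subseteq P$ minimizing $\ln\det G_Z-p|Z|$. Comparing $Z$ with $P$ gives
$$p(N-|Z|)\le\ln\det G_P-\ln\det G_Z\le r\ln(N+1)\le pN/2,$$
so $|Z|\ge N/2$. Write $G=G_Z$ and $w_x=G^{-1/2}u_x$. For $x\in Z$, we have $\det G_{Z-x}=(1-\|w_x\|^2)\det G$. Comparing $Z$ with $Z-x$ gives $\|w_x\|^2\le1-e^{-p}\le p$.

*Sampling planes.* For a random plane $A$, let
$$X_A=\frac{G^{-1}}N+\frac1p\sum_{x\in A\cap Z}w_xw_x^\top=I-\sum_{x\in Z}\xi_xw_xw_x^\top .$$
Then $X_A\succeq0$ and $\mathbb EX_A=I$. For any vector $y$, applying Lemma 7.2 to each coordinate gives
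$$\mathbb E\|(X_A-I)y\|^2\le\frac1p\sum_{x\in Z}\langle w_x,y\rangle^2\|w_x\|^2\le\|y\|^2 .$$
Hence $\mathbb EX_A^2\preceq2I$. Since $e^{-z/2}\le1-z/2+z^2/8$ for $z\ge0$, we get $\mathbb Ee^{-X_A/2}\preceq\frac34I$.

Draw independent planes $A_1,\dots,A_J$. Repeated use of Theorem 6.2 yields
$$\mathbb E\operatorname{tr}\exp\Big(-\frac12\sum_lX_{A_l}\Big)\le r(3/4)^J\le\frac1N\le\frac14 .$$
Thus $\sum_lX_{A_l}\succeq I$ fails with probability at most $e^{1/2}/4<1/2$. By Lemma 7.3 and Markov's inequality, the bound
$$\frac1p\sum_l\sum_{x\in A_l}\delta_x(A_l)\le2JN\eta$$
fails with probability at most $1/2$. Fix planes for which both hold.

*Bounding the gains.* Let $Y=\bigcup_lA_l$ and $M=h(S_Y)\succeq0$. Then
$$\sum_{x\in Z}\delta_x(Y)\le\operatorname{tr}(MG)\le\frac JN\operatorname{tr}M+\frac1p\sum_l\sum_{x\in A_l\cap Z}u_x^\top Mu_x\le4J+8JN\eta,$$
where the first step uses (3), the second uses $G\preceq\sum_lG^{1/2}X_{A_l}G^{1/2}$, and the third uses $u_x^\top Mu_x\le4\delta_x(A_l)$. ∎

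### 7.4 The Lower Bound

**Theorem 7.5** (Finite form). *If $r\le q^j/(256J^2)$, then every $(\alpha,r)$-surrogate of the function in Definition 7.1 satisfies*
$$\frac1\alpha\le32J\Big(\frac bm+\frac b{(c-1)q^j}+\frac1N\Big).$$

*Proof.* Take $Y$ and $Z$ from Lemma 7.4. By Lemma 7.2, $g(S_Y)\le f(S_Y)\le Jb$. Let $T$ be the intersection of $Z$ with a uniformly random translate of $\{0,\dots,D-1\}^t$. The representatives over $T$ are independent, so (1) gives
$$\frac{|T|}\alpha\le g(\{e_x:x\in T\})\le Jb+\sum_{x\in T}\delta_x(Y).$$
Each point of $Z$ lies in $T$ with probability $m/N$. Taking expectations gives $m/(2\alpha)\le Jb+16Jm(\eta+1/N)$. ∎

**Theorem 7.6** (Formal version of Theorem 1.1). *Fix $\theta\in(0,1)$ and $\epsilon>0$. For all sufficiently large $n$, there is a linear matroid on $n$ elements such that every $(\alpha,n^\theta)$-surrogate of its rank function has $\alpha\ge n^{a(\theta)-\epsilon}$. Moreover, $a(\theta)>(1-\theta)/2$ for $\theta>1/3$.*

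*Proof.* On the interval $(1+\theta)/2\le\sigma\le1$, consider
$$\psi(\sigma)=\Big(1-\frac\theta\sigma\Big)(1+\theta-\sigma)=1+2\theta-\sigma-\frac{\theta(1+\theta)}\sigma .$$
This function is strictly concave, with stationary point $\sqrt{\theta(1+\theta)}$. That point exceeds the left endpoint exactly when $\theta>1/3$. It exceeds the right endpoint exactly when $\theta>(\sqrt5-1)/2$. Substitution gives $\max\psi=a(\theta)$. The value at the left endpoint is $(1-\theta)/2$, which proves the last assertion.

Let $\sigma$ be the maximizer. Fix integers $j<t$ with $\theta/\sigma<j/t<\theta/\sigma+\epsilon/2$. Choose a prime $q\in[n^{\sigma/t}/4,\,n^{\sigma/t}/2]$, and set
$$c=\lfloor n/q^t\rfloor,\qquad D=\lfloor n^{(1+\theta-\sigma)/t}/4\rfloor .$$
For large $n$, we have $c\ge2$ and $1\le D\le q$, since $0<1+\theta-\sigma\le\sigma\le1$. Also $q^j=\Theta(n^{\sigma j/t})\ge256J^2n^\theta$, so Theorem 7.5 applies.

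Here $m=\Theta(n^{1+\theta-\sigma})$, $(c-1)q^j=\Omega(m)$ and $N\ge m$. Consequently,
$$\alpha=\Omega\Big(\frac m{b\log n}\Big)=\Omega\Big(\frac{m^{1-j/t}}{\log n}\Big)=\Omega\Big(\frac{n^{a(\theta)-\epsilon/2}}{\log n}\Big),$$
with constants depending only on $\theta$ and $\epsilon$. Padding the ground set to $n$ elements finishes the proof. ∎

## 8 Tightness Analysis

In the next three theorems, $f$ is a nonzero monotone submodular function of spread $\kappa$. We put $L=\lceil\log_2(4n\kappa)\rceil$ and take $r\in[n]$.

**Theorem 8.1** (Small width). *If $r\le n^{1/3}$, then $f$ has an $O(L^3\sqrt{n/r})$-surrogate with an exact embedding of dimension $O(L^3\sqrt r)$ and an exact PSD embedding of dimension $O(L^3r)$.*

The proof is in Section B. It matches Theorem 5.1 up to the point where Theorem 7.6 rules out the square-root law.

**Theorem 8.2** (Coverage functions). *If $f$ is a coverage function, then it has an $O(L\sqrt{n/r})$-surrogate with an exact PSD embedding of dimension $O(L^2r)$.*

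The proof is in Section C. By Theorem 5.1, PSD embeddings of coverage functions of polynomial spread therefore follow the square-root law for every $\theta$.

**Theorem 8.3** (Large width). *The function $f$ has an $O(L^3n/r)$-surrogate with a loose PSD embedding of dimension $O(L^3r)$.*

The proof is in Section D. Finally, Theorem 8.1 needs some dependence on the spread.

**Proposition 8.4** (Unbounded spread). *Let $r=d(d+1)/2<n$. There is a coverage function for which every $\alpha$-surrogate with an exact $d$-dimensional embedding has $\alpha\ge\frac12\lfloor n/(r+1)\rfloor$.*

The proof is in Section E.

## 9 Conclusion

For monotone submodular functions of polynomial spread, the optimal distortion at width $r=n^\theta$ is $\widetilde\Theta(\sqrt{n/r})$ exactly when $\theta\le1/3$. Beyond that point, Reed–Muller matroids force a polynomially larger loss. These bounds limit the representation used by quadratic-form methods, however much computation is spent on finding it.

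Our upper bounds are existence statements, and Theorem 8.3 is proved only for loose embeddings. We do not determine the optimal exponent for fixed $\theta\in(1/3,1)$. It lies between $a(\theta)$ and $1/3$, and for loose PSD embeddings it is also at most $1-\theta$.

# Appendix

**Roadmap.** Section A reduces Theorems 8.1 and 8.3 to a single scale. Sections B, C and D prove the three upper bounds. Section E treats unbounded spread.

## A Reduction to a Single Scale

Call $T$ *$f$-independent* if $f(T')\ge|T'|$ for all $T'\subseteq T$. A *$(k,\beta)$-minorant* of $f$ is a monotone submodular $g\le f$ such that $g(T)\ge k/\beta$ for every $f$-independent $T$ of size $k$.

**Lemma A.1** (Combining scales). *Suppose $f/\lambda$ has a $(k,\beta)$-minorant $g_{\lambda,k}$ for all $\lambda>0$ and $k\in[n]$. Then a nonnegative combination of at most $L^2$ of these minorants is an $8L^3\beta$-surrogate of $f$.*

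*Proof.* Scale $f$ so that its nonzero singleton values lie in $[1,\kappa]$. Let $\lambda$ range over $2^a/(2n)$ for $0\le a<L$, and let $k$ range over the powers of two in $[n]$. Put $g=L^{-2}\sum_{\lambda,k}\lambda g_{\lambda,k}$, so that $g\le f$.

Suppose $f(S)>0$, and hence $f(S)\ge1$. Add the elements of $S$ in any order. The gains below $1/(2n)$ total at most $f(S)/2$. So for some $\lambda$, the elements with gains in $[\lambda,2\lambda)$ contribute at least $f(S)/(2L)$. By submodularity, these elements form an $(f/\lambda)$-independent set. Keep at least half of them, so that their number $k$ is a power of two. Then $\lambda k\ge f(S)/(8L)$, and
$$g(S)\ge\frac{\lambda k}{L^2\beta}\ge\frac{f(S)}{8L^3\beta}.\qquad∎$$

Define $\operatorname{sp}(W)=\{i:\Delta_f(i|W)<1/2\}$. This set contains $W$ and grows with $W$.

**Lemma A.2** (Cheap sets span little). *If $T$ is $f$-independent and $f(W)\le k/8$, then $|T\cap\operatorname{sp}(W)|\le k/4$.*

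*Proof.* For $T'=T\cap\operatorname{sp}(W)$, inequality (1) gives $|T'|\le f(T')\le k/8+|T'|/2$. ∎

## B Proof of Theorem 8.1: Small Width

Call $g$ an *$r$-type function* if there is a map $\pi:[n]\to\{0,\dots,r\}$ such that $\Delta_g(i|S)=b_{\pi(i)}(S)\ge0$ for all $i\notin S$, where $b_0=0$. Such a function has two exact embeddings. In both, elements of type $0$ receive the zero vector, and $\mathbf e_a$ denotes a standard basis vector.

- In dimension $r$, take $u_i=\mathbf e_{\pi(i)}$ and $h(S)=\operatorname{diag}(b_1(S),\dots,b_r(S))\succeq0$.
- In dimension $2\lceil\sqrt r\rceil$, arrange $b_1(S),\dots,b_r(S)$ in a square matrix $B(S)$, padded with zeros. If type $\pi(i)$ occupies position $(a,a')$, take $u_i=(\mathbf e_a,\mathbf e_{a'})$. Let $h(S)=\frac12\begin{pmatrix}0&B(S)\\B(S)^\top&0\end{pmatrix}$.

Theorem 8.1 therefore follows from Lemma A.1 and the next lemma.

**Lemma B.1** (Minorants with few types). *Let $r\le n^{1/3}$ and $\alpha=\sqrt{n/r}$. For each $k\in[n]$, every monotone submodular $f$ has a $(k,256\alpha)$-minorant that is a sum of $O(\log n)$ $r$-type functions.*

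*Proof.* Note that $r\le\alpha$. Call a nonempty set $A$ *dense* if $f(A)\le\min\{|A|,k\}/\alpha$. Start with $E=[n]$ and run the following phases, each beginning with $W=\emptyset$.

1. While $f(W)\le k/8$, add a dense subset of $E\setminus\operatorname{sp}(W)$ to $W$. If none exists, set $R=E\setminus\operatorname{sp}(W)$ and stop the entire process.
2. Once $f(W)>k/8$, the phase is complete. Declare the dense sets added in this phase to be *blocks*, and delete $W$ from $E$.

In a completed phase, subadditivity gives $|W|\ge\alpha f(W)>\alpha k/8$. So the number of completed phases is $K\le8n/(\alpha k)=8\alpha r/k$.

*The remainder.* Since $R$ has no dense subset, the $1$-type function
$$g_0(S)=\min\{|S\cap R|,k\}/\alpha$$
satisfies $g_0\le f$.

*The blocks.* Let $\mathcal B(S)$ be the family of blocks that $S$ meets. Within one phase, pick an element of $S$ from each such block, in the order the blocks were added. Each has gain at least $1/2$ over the earlier ones. Thus $S$ meets at most $2f(S)$ blocks per phase, and
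$$|\mathcal B(S)|\le2Kf(S)\le\frac{16\alpha r}kf(S).\tag{4}$$

Let $\ell=\lceil9\ln n\rceil$ and $\rho=\lceil r/2\rceil$. Choose independent uniformly random maps $\pi_1,\dots,\pi_\ell$ from the blocks to $[r]$. Expose their values on a fixed family $Q$ of $\rho$ blocks. Each value is new for its map with conditional probability at least $1/2$. Comparison with a binomial variable and Hoeffding's inequality give
$$\Pr\Big[\sum_a|\pi_a(Q)|<\ell\rho/4\Big]\le e^{-\ell\rho/8}<n^{-\rho}.$$
There are at most $n^\rho$ families, so we can fix maps for which none of these events occurs. Define
$$g_1(S)=\frac k{16\alpha r\ell}\sum_{a=1}^\ell|\pi_a(\mathcal B(S))|.$$
Each summand is a monotone submodular $r$-type function, and $g_1\le f$ by (4).

*Independent sets.* Let $T$ be $f$-independent of size $k$. When the process stops, $f(W)\le k/8$. By Lemma A.2, either $|T\cap R|\ge k/4$ or $|T\setminus E|\ge k/2$.

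In the first case, $g_0(T)\ge k/(4\alpha)$. In the second case, at least $k/2$ elements of $T$ lie in blocks. Each block $A$ has $|T\cap A|\le f(A)\le k/\alpha$, so $|\mathcal B(T)|\ge\alpha/2\ge r/2$. The choice of the maps then gives $g_1(T)\ge k/(128\alpha)$. Hence $(g_0+g_1)/2$ is the required minorant. ∎

## C Proof of Theorem 8.2: Coverage Functions

**Lemma C.1** (One density class). *Let $f$ be a coverage function on $E\subseteq[n]$ with $|S|\le f(S)\le2n$ for all $S\subseteq E$. For each integer $t\ge1$, it has a $26t$-surrogate with an exact PSD embedding of dimension at most $4n\ln(8n)/t^2+2$.*

*Proof.* Let $\ell=\ln(8n)$ and $\rho=\ell/t$. Draw a Poisson sample from the universe with intensity $\rho\mu$, treating repeated points as distinct. The number $\chi(S)$ of sample points covered by $S$ is Poisson with mean $\rho f(S)$.

A Poisson variable of mean $M$ exceeds $2M+y$, or falls below $M/2-y$, with probability at most $e^{-y}$ each. So, except with probability at most $2\sum_{s\ge1}n^se^{-\ell s}=2/7$,
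$$\rho f(S)/2-\ell|S|\le\chi(S)\le2\rho f(S)+\ell|S|\qquad\text{for all }S\subseteq E.\tag{5}$$
Also, $\chi(E)\le4\rho n$ with probability at least $1/2$. Fix a sample with both properties.

Split the covered sample points into at most $\lceil4\rho n/t\rceil$ groups $G$, each of size at most $t$. Put $p_{iG}=|C_i\cap G|/t\in[0,1]$ and
$$\phi(S)=t\sum_G\Big(1-\prod_{i\in S}(1-p_{iG})\Big),\qquad g(S)=2\phi(S)+\ell|S|.$$
For $i\notin S$,
$$\Delta_g(i|S)=\ell+2t\sum_Gp_{iG}\prod_{i'\in S}(1-p_{i'G}).$$
Thus $g$ is monotone submodular. It has an exact embedding with $u_i=(1,(\sqrt{p_{iG}})_G)$ and nonnegative diagonal $h(S)$.

We use the elementary bounds
$$\tfrac12\min\Big\{1,\sum_ip_i\Big\}\le1-\prod_i(1-p_i)\le\min\Big\{1,\sum_ip_i\Big\}.\tag{6}$$
Since $|G|\le t$, they give $2\phi(S)\ge\chi(S)$. By (5), $g(S)\ge\ell f(S)/(2t)$.

For the other direction, let $n_x$ count the elements of $S$ that cover the sample point $x$. Let $S'$ contain each element of $S$ independently with probability $1/t$. Then
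$$\phi(S)\le\sum_x\min\{t,n_x\}\le2t\,\mathbb E\chi(S')\le4\ell f(S)+2\ell|S|\le6\ell f(S),$$
where the first two steps use (6), the third uses (5), and the last uses $|S|\le f(S)$. Hence $g\le13\ell f$, and $g/(13\ell)$ is the required surrogate. ∎

*Proof of Theorem 8.2.* We use a dyadic form of the principal partition [Fuj80]. Discard elements of value zero, and scale the singleton values into $[1,\kappa]$. For $0\le a\le L$, let $\lambda_a=2^a/(2n)$ and let $P_a$ minimize $f(S)-\lambda_a|S|$. Then $P_0$ is empty and $P_L$ is the whole ground set. The sets $E_a=P_a\setminus\bigcup_{a'<a}P_{a'}$, for $a\in[L]$, therefore partition the ground set.

For $S\subseteq E_a$, minimality of $P_{a-1}$ and $P_a$ gives
$$\lambda_{a-1}|S|\le f(S|P_{a-1})\le f(S)\le f(P_a)\le2\lambda_{a-1}n .$$
Apply Lemma C.1 to $f/\lambda_{a-1}$ on $E_a$, with $t=\lceil\sqrt{n/r}\rceil$. After rescaling, this gives a $26t$-surrogate $g_a$ of $f$ on $E_a$, of dimension $O(Lr)$. By monotonicity and subadditivity, $L^{-1}\sum_ag_a(S\cap E_a)$ is a $26tL$-surrogate of $f$. ∎

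## D Proof of Theorem 8.3: Large Width

By Lemma A.1, it suffices to prove the following.

**Lemma D.1** (Minorants with few exceptional gains). *For $k,r\in[n]$, every monotone submodular $f$ has a $(k,8n/r)$-minorant with a loose PSD embedding of dimension $O(r\log n)$.*

*Proof.* Replace $f$ by the convolution in Theorem 6.4. This does not increase $f$, preserves its independent sets, and makes all gains at most $1$.

Choose $W$ maximizing $|\operatorname{sp}(W)|-(8n/k)f(W)$. The maximum is nonnegative, so $f(W)\le k/8$. Put
$$R=[n]\setminus\operatorname{sp}(W),\qquad\phi(S)=f(S\cap R|W),\qquad b=\frac{kr}{8n},\qquad g=\min\{\phi,b\}.$$
Then $g\le f$ is monotone submodular. For an independent $T$ of size $k$, Lemma A.2 gives $\phi(T)\ge3k/4-k/8\ge b$. So $g$ is a $(k,8n/r)$-minorant.

Give the elements of $R$ the vectors from Theorem 6.3, and give all other elements the zero vector. If $\phi(S)\ge b$, set $h(S)=0$. Otherwise, let
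$$\gamma=\min\{1,b-\phi(S)\},\qquad A=R\cap\operatorname{sp}(W\cup(S\cap R)).$$
Maximality of $W$ gives $|A|\le(8n/k)\phi(S)\le r$. All gains $\Delta_g(i|S)$ are at most $\gamma$, and those with $i\in R\setminus A$ are at least $\gamma/2$. Thus $v_i=\min\{2\Delta_g(i|S),\gamma\}$ lies between $\Delta_g(i|S)$ and $2\Delta_g(i|S)$, and it equals $\gamma$ on $R\setminus A$.

For $0\le\tau<\gamma$, let $A_\tau=\{i\in R:v_i\le\tau\}\subseteq A$. Let $Q_\tau$ project onto the orthogonal complement of $\{u_i:i\in A_\tau\}$. Then $u_i^\top Q_\tau u_i=0$ for $i\in A_\tau$. For $i\in R\setminus A_\tau$, this quantity is the squared distance from $u_i$ to the span of at most $r$ other vectors, so it lies in $[2/3,4/3]$. The PSD matrix
$$h(S)=\frac32\int_0^\gamma Q_\tau\,d\tau$$
therefore satisfies $v_i\le u_i^\top h(S)u_i\le2v_i$ for all $i\in R$. ∎

## E Proof of Proposition 8.4: Unbounded Spread

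*Proof.* Let $m=r+1$, $s=\lfloor n/m\rfloor$ and $K>m!\,s^m$. Take disjoint sets $B_1,\dots,B_m$ of size $s$, and define
$$f(S)=\sum_{x:\,S\cap B_x\ne\emptyset}K^x.$$
Suppose $g$ is an $\alpha$-surrogate with $\alpha\le s/2$ and an exact $d$-dimensional embedding. By (1), choose $e_x\in B_x$ with $\Delta_g(e_x|B_x-e_x)\le K^x/s$. The $m\times m$ matrix
$$M_{xy}=K^{-x}\big(g(\{e_x\})-\Delta_g(e_x|B_y-e_y)\big)=K^{-x}u_{e_x}^\top\big(h(\emptyset)-h(B_y-e_y)\big)u_{e_x}$$
has rank at most $r$.

Its entries lie in $[0,1]$, and its diagonal entries are at least $1/\alpha-1/s\ge1/s$. For $y<x$, monotonicity gives $M_{xy}\le K^{-x}g(B_y)\le1/K$. Every nonidentity permutation uses such an entry, so $\det M\ge s^{-m}-m!/K>0$. Hence $M$ has rank $r+1$, a contradiction. ∎
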